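\documentclass[12pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Universal dynamics with D-stable weights]
{Universal dynamics for deep residual networks with D-stable weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper examines what the frozen-coefficient test can say about the forward problem $\dot f=\sigma(a-Bf)$ of deep residual networks with constant parameters. Let $\sigma$ be any nonlinear $C^1$ activation with $\sigma(0)=0$ and $\sigma'>0$. We prove that every $C^1$ map of a closed ball into its interior is, up to an arbitrarily small $C^1$ error and additional contracting variables, a Poincar\'e map of a sufficiently wide network with a D-stable weight matrix. Such networks have a Hurwitz Jacobian at every state. Nevertheless they can have arbitrarily many stable limit cycles, hyperbolic chaos, and gradients that grow exponentially with depth on an open set of inputs. The choice $\sigma(s)=e^s-1$ gives the same dynamics in D-stable Lotka--Volterra systems. For the leaky ReLU we show that D-stable weights can produce exponentially growing features. The required width is not estimated.
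\end{abstract}
\maketitle

\section{Introduction}
Residual networks are trained by differentiating their output through many layers. One would therefore like to know in advance which weights keep the features and their derivatives under control. In the limit of large depth this becomes a stability question for the forward problem
$$
\dot f=\sigma(a-Bf),
$$
where $\sigma$ is the activation, $a$ is the bias and $B$ is the weight operator.

Liu and Markowich \cite{LM20} approach this question with two tools. The first is a Lyapunov functional, which is available when $B+B^\top\geq0$. The second, meant for general weights, is to freeze the coefficients of the linearized equation and to read local stability from its spectrum \cite[\S3.5]{LM20}. The same spectral test, for slowly varying weights, is the criterion on which Haber and Ruthotto \cite{HR18} base their stable architectures; see also \cite{CCHC19}.

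The purpose of this paper is to find out what the test implies about very deep networks. We consider the situation that is most favorable to it. The parameters do not depend on depth, and the frozen problem is stable for every choice of positive slopes of the neurons. The second requirement is known as D-stability of $B$.

\subsection{Main results}
Let $\sigma$ be $C^1$, with $\sigma(0)=0$ and $\sigma'>0$. If $\sigma$ is linear, D-stability implies that all solutions converge to the steady state. We prove that for every other such $\sigma$, D-stable networks are dynamically universal. More precisely, any $C^1$ map of a closed ball into its interior, supplemented by contracting variables, can be approximated in $C^1$ by a Poincar\'e map of such a network (Theorem \ref{main}). This covers the hyperbolic tangent, the arctangent and the ELU with parameter one, as well as activations that are arbitrarily close to linear.

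In particular, there are weight-tied $\tanh$ networks in which every layer Jacobian has spectral radius less than one at every state, while the input gradient grows exponentially with depth on an open set of inputs (Corollary \ref{cor}). For the leaky ReLU we obtain D-stable weights for which the features themselves grow exponentially (Theorem \ref{leaky}). These are existence results. We give no bound on the width, and we make no claim about the weights that training selects.

The proofs rest on the following effect. A feedforward network can transmit a sinusoid of a given amplitude almost perfectly, although all its frozen linearizations transmit almost nothing (Proposition \ref{wire}). In a frozen linearization each neuron carries one complex amplitude, that is, two real numbers. A nonlinear neuron creates harmonics, so the true signals can fill a space of dimension three. We build a filter that passes such a family of signals without loss and attenuates every frozen one. Feedback through many copies of this filter escapes the spectral test.

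\subsection{Organization}
Sect.~2 describes the model and the class of weights, and states the results. In Sect.~3 we study feedforward cascades and construct the filter. In Sect.~4 we close feedback loops around cascades and prove the main theorem. Sect.~5 treats the consequences for the large time behavior, and the leaky ReLU.

\subsection{Related work}
For general vector fields, a Jacobian that is Hurwitz everywhere does not imply global stability in dimension three or more. This is the failure of the Markus--Yamabe conjecture \cite{MY60,CEGHM97}; see \cite{CR26} for polynomial examples with periodic orbits. The use of eigenvalue criteria in deep learning has been questioned in \cite{KES21}. The general counterexamples do not have the form $\sigma(a-Bf)$, in which one prescribed scalar function is the only nonlinearity.

For $\sigma(s)=e^s-1$ the forward problem is a Lotka--Volterra system, and Hofbauer and Sigmund \cite{HS98} conjectured that D-stability implies global stability. This is proved for three species in \cite{Three26}, which also reports a recent computer-assisted counterexample with four species and a periodic orbit. A related conjecture of Nozari and Cort\'es on linear-threshold networks is refuted in \cite{LTN26} by a three-neuron example with an attracting periodic orbit. These are the closest results that we know. Each counterexample gives a periodic orbit for one nonlinearity, in a far smaller dimension than ours. Here we treat all nonlinear activations in the class above, and arbitrary return maps. Without a stability constraint, the realization of prescribed dynamics by recurrent networks and by Lotka--Volterra systems is well known \cite{FN93,KV13}.

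Several ideas in the proof come from elsewhere. Our frozen gain is a quantity of structured singular value type, and robust control theory knows that such quantities can underestimate the effect of nonlinear or time-varying perturbations \cite{PD93}. There the perturbation may be any contraction, whereas here it has to be built from the given $\sigma$. The rank argument in Proposition \ref{wire} is a form of the fact that the complex Grothendieck constant exceeds one \cite{Pi12}. Frequency conversion and amplification by lossless nonlinear elements are classical in circuit theory \cite{MR56}. We also use describing functions, averaging \cite{SVM07}, and the density argument of \cite{LLPS93} in its complex form \cite{Vo23}.

\section{Mathematical formulation}
\subsection{The forward problem}
We consider a network of width $n$, with $a\in\R^n$ and $B\in\R^{n\times n}$,
\begin{align}\label{fw}
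\dot f=\sigma(a-Bf),\qquad f(0)=f_I,
\end{align}
where $\sigma$ acts on each component. The corresponding discrete network is
\begin{align}\label{res}
f_{l+1}=f_l+\tau\sigma(a-Bf_l),\qquad f_0=f_I.
\end{align}
Equation \eqref{fw} is the continuum model of \cite{LM20} for a bias and a kernel that are constant on the cells of a finite partition of the label set. The variable $u=a-Bf$ solves
\begin{align}\label{u}
\dot u=-B\sigma(u).
\end{align}
All weight matrices below are invertible, so \eqref{fw} and \eqref{u} are affinely conjugate for every $a$. Except in Theorem \ref{leaky} and its proof, we make the following assumption.

\medskip
\noindent{\bf Assumption 1.} $\sigma\in C^1(\R)$, $\sigma(0)=0$, $\sigma'>0$ on $\R$, and $\sigma$ is not linear.
\medskip

Moving a positive factor from $\sigma$ to $B$ in \eqref{u}, we may suppose that $\sigma'(0)=1$.

\subsection{Frozen coefficients}
The Jacobian of \eqref{fw} is $-DB$ with $D=\diag(\sigma'(u_j))$. The matrix $B$ is called \emph{D-stable} if $-DB$ is Hurwitz for every positive diagonal $D$. We work with a smaller class. Let $\cS$ be the set of real square matrices $B$ such that
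\begin{align}\label{S}
\max_j\ \re\big(\bar x_j(Bx)_j\big)>0\qquad\text{for all } x\in\C^n\setminus\{0\}.
\end{align}
If the maximum is replaced by the sum, \eqref{S} becomes $B+B^\top>0$. In that case the Lyapunov functional $\sum_j\int_0^{u_j}\sigma$ used in \cite{LM20} shows that all solutions converge.

\begin{lem}\label{class}
(i) In each dimension, $\cS$ is open. It is invariant under multiplication on either side by a positive diagonal matrix, and under addition of a nonnegative diagonal matrix.

(ii) A block lower triangular matrix whose diagonal blocks are in $\cS$ belongs to $\cS$.

(iii) For $B\in\cS$ there is $\delta>0$ such that, for all positive diagonal $D$, every eigenvalue of $DB$ satisfies $\re\lambda\geq\delta|\lambda|>0$. In particular $B$ is D-stable.
\end{lem}
\begin{proof}
By compactness the maximum in \eqref{S} is at least $c|x|^2$ with $c>0$. This gives openness, and the invariances follow directly from \eqref{S}. For (ii), apply \eqref{S} to the first nonzero block of $x$. For (iii), let $DBx=\lambda x$ with $|x|=1$. Then $\bar x_j(Bx)_j=\lambda|x_j|^2/d_j$. For the maximizing $j$, this number has real part at least $c$ and modulus at most $\|B\|$. Take $\delta=c/\|B\|$.
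\end{proof}

\subsection{Statement of the results}
We write $\BB^m$ for the closed unit ball of $\R^m$.

\begin{thm}\label{main}
Let Assumption 1 hold. Let $\Phi\in C^1(\R^m;\R^m)$ map $\BB^m$ into its interior, and let $\varepsilon>0$. Then there are a width $n$ and an $n\times n$ matrix $B\in\cS$ with the following property.

For every bias $a$, the flow of \eqref{fw} has a transversal hypersurface $\Sigma$ with $C^1$ coordinates
$$
(\xi,\eta,\zeta)\in\BB^m\times\BB^{k}\times\BB^{k'},\qquad m+k+k'=n-1,
$$
all of whose points return to $\Sigma$. The first return map is $C^1$ and has the form
$$
R(\xi,\eta,\zeta)=\big(\Psi(\xi,\eta,\zeta),\,R_0(\zeta)\big),
$$
where
$$
\big\|\Psi-(\Phi(\xi),0)\big\|_{C^1}<\varepsilon,\qquad R_0(0)=0,\qquad \max\|DR_0\|<1.
$$
\end{thm}

Since $\Sigma$ has codimension one, the theorem describes the solutions that start from an open set of inputs.

\begin{cor}\label{cor}
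Let Assumption 1 hold.

(a) For every integer $p$ there is $B\in\cS$ such that \eqref{fw} has at least $p$ exponentially stable limit cycles.

(b) There is $B\in\cS$ such that \eqref{fw} has a uniformly hyperbolic attracting set of positive topological entropy. Moreover, there are $c,\lambda>0$ and a nonempty open set of inputs $f_I$ whose solutions are bounded and satisfy
$$
\|\partial f(t)/\partial f_I\|\geq ce^{\lambda t}\qquad\text{for all }t\geq0.
$$

(c) For this $B$ and all small $\tau>0$, the same estimate holds for \eqref{res} with $t=l\tau$. If $\sigma'$ is bounded and $\tau$ is small, the Jacobian of one layer of \eqref{res} has spectral radius less than one at every state.
\end{cor}

\begin{thm}\label{leaky}
Let $\sigma(s)=\max\{s,\alpha s\}$ with $0<\alpha<1$. Then there is $B\in\cS$ such that, for every $a$, the solutions of \eqref{fw} grow exponentially for a nonempty open set of inputs.
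\end{thm}

\begin{rem}
Theorem \ref{main} is false for the other standard activations listed here, for simple reasons. For the ReLU and the logistic sigmoid, each component of $f$ is monotone in $t$, so there are no cycles. For the leaky ReLU, \eqref{u} is positively homogeneous, so no cycle is isolated. We do not know whether Theorem \ref{leaky} holds for $\alpha=0$.
\end{rem}

\section{Cascades and their frozen gain}
Let $\T=\R/2\pi\mathbb Z$. Let $H$ be the space of real functions in $L^2(\T)$ with mean zero, with the norm $\|s\|^2=\frac1\pi\int_\T s^2$. Thus $\cos$ and $\sin$ are orthonormal. We denote by $\Pi$ the orthogonal projection onto their span, and we put $\check s(t)=s(-t)$.

\subsection{Periodic responses}
We begin with a single neuron.

\begin{lem}\label{neuron}
Let $\beta>0$. For $I\in H$ the equation
$$
\dot v=\beta\big(I-\sigma(v)\big)
$$
has exactly one $2\pi$-periodic solution, and $I\mapsto v$ is $C^1$ from $H$ to $H^1(\T)$. Moreover,
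\begin{align}\label{iso}
\sigma(v)\in H,\qquad \|\sigma(v)\|\leq\|I\|,\qquad\|2\sigma(v)-I\|=\|I\|.
\end{align}
If $I$ is $C^1$ with values in the range of $\sigma$, then $v\to\sigma^{-1}(I)$ uniformly as $\beta\to\infty$.
\end{lem}
\begin{proof}
The function $J=\beta\int_0^tI$ is periodic, and $w=v-J$ solves $\dot w=-\beta\sigma(w+J)$. Every interval $[-r,r]$ with $r>\max|J|$ is forward invariant. The period map has derivative $\exp(-\beta\int\sigma'(v))<1$, so it has exactly one fixed point. The operator $\partial_t+\beta\sigma'(v)$ is invertible from $H^1(\T)$ to $L^2(\T)$, and the implicit function theorem gives the $C^1$ dependence.

Integrating the equation against $1$ and against $\sigma(v)$ gives $\int\sigma(v)=0$ and $\int\sigma(v)^2=\int\sigma(v)I$. This proves \eqref{iso}.

For the last claim, note that $\sigma(v)=I$ at the extrema of $v$. Hence $v$ stays in a compact interval independent of $\beta$. At the extrema of $\dot v$ we have $\sigma'(v)\dot v=\dot I$. So $\dot v$ is bounded independently of $\beta$, and $I-\sigma(v)=O(1/\beta)$.
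\end{proof}

A \emph{cascade} $\cC$, with input $s\in\R^p$, output $y\in\R^q$ and $\ell\geq0$ neurons, is a system
\begin{align}\label{cas}
\dot v_j=\beta_j(I_j-x_j),\qquad x_j=\sigma(v_j),\qquad I=Ps+Lx,\qquad y=Qx+Q_0s.
\end{align}
Here $\beta_j>0$, the matrices are real, and $L$ is strictly lower triangular.

Applying Lemma \ref{neuron} to one neuron after another, we see that each $s\in H^p$ determines a unique periodic state $v$. We call the corresponding output the \emph{response} $\cC[s]\in H^q$. Both $v$ and $\cC[s]$ are $C^1$ functions of $s$. The response commutes with time shifts and satisfies $\|\cC[s]\|\leq C\|s\|$. The monodromy matrix of the periodic state is lower triangular, with diagonal entries in $(0,1)$.

A \emph{frozen state} of $\cC$ is a pair $(s,x)\in\C^p\times\C^\ell$ such that, with $I=Ps+Lx$,
\begin{align}\label{fro}
\re\big(\bar x_j(x_j-I_j)\big)\leq0,\quad\text{or equivalently}\quad|2x_j-I_j|\leq|I_j|,\qquad\text{for all }j.
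\end{align}
For example, if $\sigma(v_j)$ is replaced by $d_jv_j$ with $d_j>0$, the amplitudes of any mode $e^{\lambda t}$ with $\re\lambda\geq0$ form a frozen state.

The \emph{frozen gain} $\|\cC\|_*$ is the least constant such that $|Qx+Q_0s|\leq\|\cC\|_*|s|$ for all frozen states. It is finite, because \eqref{fro} gives $|x_j|\leq|I_j|$. Compositions, sums and direct sums of cascades are cascades. Their frozen gains are at most the product, the sum and the maximum of the individual gains, respectively. A matrix is a cascade without neurons, and its frozen gain is its operator norm.

We say that a map $F:H^p\to H^q$ has \emph{cost at most $\rho$} if, on every finite set, it can be approximated arbitrarily well by responses of cascades with $\|\cC\|_*\leq\rho$. Costs obey the same three rules. To approximate a composition, one first chooses the outer cascade and then uses its continuity to choose the inner one. We shall make approximations in this order without further comment. A bound on the cost is also preserved under pointwise limits, and under the scaling $F\mapsto c^{-1}F(c\,\cdot)$.

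Our basic element is the \emph{reflector} $\cR_{\beta,c}$, defined for $\beta,c>0$ by
$$
\dot v=\beta(cs-\sigma(v)),\qquad y=2c^{-1}\sigma(v)-s.
$$
By \eqref{fro} and \eqref{iso}, its frozen gain is at most one and $\|y\|=\|s\|$. We have $cs=\sigma(v)+\dot v/\beta$ and $cy=\sigma(v)-\dot v/\beta$. Replacing $v$ by $\check v$ therefore shows that
\begin{align}\label{rev}
\cR_{\beta,c}[s]=y\quad\Longrightarrow\quad\cR_{\beta,c}[\check y]=\check s.
\end{align}

\subsection{Linear filters and harmonics}
A bounded complex sequence $(m_k)_{k\geq1}$ defines a \emph{multiplier} on $H$ by $\re(ze^{ikt})\mapsto\re(m_kze^{ikt})$.

\begin{lem}\label{mult}
The multiplier $(m_k)$ has cost at most $\sup_k|m_k|$.
\end{lem}
\begin{proof}
The sequences with $|m_k|=1$ for all $k$ form a compact abelian group in the product topology. Those of cost at most one form a closed subsemigroup, hence a closed subgroup.

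As $c\to0$, the reflector $\cR_{\beta,c}$ converges pointwise to its derivative at zero, which is the multiplier $(\beta-ik)/(\beta+ik)$. So the subgroup contains these sequences. A character that is trivial on the subgroup is thus given by finitely many integers $n_k$ with
$$
\prod_k\Big(\frac{\beta-ik}{\beta+ik}\Big)^{n_k}=1\qquad\text{for all }\beta>0.
$$
The zeros and poles of this rational function show that all $n_k$ vanish. Hence the subgroup is the whole group. Finally, every sequence bounded by one is the average of two unimodular sequences.
\end{proof}

The nonlinearity of $\sigma$ enters through the next lemma.

\begin{lem}\label{odd}
The closure $G$ of the set of scalar responses $\cC[\cos]$ contains $\cos kt$ and $\sin kt$ for every odd $k$.
\end{lem}
\begin{proof}
The set $G$ is a closed subspace of $H$. It is invariant under scalar cascades, and hence under multipliers. So it is spanned by the harmonics whose frequencies lie in some set $\mathcal F$ of positive integers, and $1\in\mathcal F$.

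Let $\psi=\sigma^{-1}$ and $c_*=\min\{\sup\sigma,-\inf\sigma\}$. The function $\psi'$ is not constant on $(-c_*,c_*)$. Indeed, $\psi$ is unbounded there if $c_*<\infty$, and it is not linear if $c_*=\infty$.

Let $I\in G$ be a trigonometric polynomial with $|I|<c_*$. The periodic solution of Lemma \ref{neuron} has $\dot v=\beta(I-\sigma(v))\in G$, so $v\in G+\R$. Letting $\beta\to\infty$ gives $\psi(I)\in G+\R$. We differentiate this relation at $I=c\cos$, with $0<c<c_*$, in the directions $\cos kt$ and $\sin kt$, where $k\in\mathcal F$. It follows that all positive frequencies of $\psi'(c\cos t)e^{ikt}$ belong to $\mathcal F$.

Let $\mathcal L=-\mathcal L\subset\mathbb Z$ be the set of frequencies that occur in $\psi'(c\cos t)$ for some $c\in(0,c_*)$. We have shown that $k+l\in\mathcal F$ whenever $k\in\mathcal F$, $l\in\mathcal L$ and $k+l>0$. Let $d\geq1$ be the greatest common divisor of $\mathcal L$. Write $d$ as a sum of elements of $\mathcal L$ and add the positive terms first. This gives $\mathcal F+d\subset\mathcal F$. It remains to show that $d\leq2$.

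Suppose that $d\geq3$. For $|c|<c_*$ the function $\psi'(c\sin t)$ has period $2\pi/d$. Comparing $t=0$ with $t=2\pi/d$ shows that $\psi'(s)=\psi'(0)$ for $|s|<c_*\sin(2\pi/d)$. Since $\sin(\pi/d)\leq\sin(2\pi/d)$, the function $\psi'(c\sin t)$ is constant on the full period $|t|\leq\pi/d$. Thus $\psi'$ is constant on $(-c_*,c_*)$, a contradiction.
\end{proof}

\subsection{A cascade with small frozen gain}
If $\sigma$ were linear, the first Fourier coefficients of a periodic state would form a frozen state, and we would have $\|\cC[\cos]\|\leq\|\cC\|_*$. For nonlinear $\sigma$ no bound of this kind holds.

\begin{prop}\label{wire}
For every $\delta>0$ there is a scalar cascade $\cW$ with
$$
\|\cW\|_*\leq\delta,\qquad\|\cW[\cos]-\cos\|\leq\delta.
$$
\end{prop}
\begin{proof}
Write $s\sim s'$ if there are maps of cost at most one that take $s$ to $s'$ and $s'$ to $s$. This is an equivalence relation on vector signals. It is compatible with scalar multiples and with direct sums.

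\smallskip
\noindent{\bf Step 1. Three lossless operations.}
Multiplication by a unit row or column vector gives
\begin{align}\label{e1}
(r_1s,r_2s)\sim(r_1^2+r_2^2)^{1/2}s\qquad(r_1,r_2\in\R,\ s\in H).
\end{align}
Next, $2\Pi-1$ is a unimodular multiplier, and
$$
\begin{pmatrix}\Pi&1-\Pi\\1-\Pi&\Pi\end{pmatrix}
=U\begin{pmatrix}1&0\\0&2\Pi-1\end{pmatrix}U,\qquad
U=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
$$
This operator therefore has cost at most one, and so
\begin{align}\label{e2}
s\sim(\Pi s,\,s-\Pi s).
\end{align}

There is a reflector $\cR$ such that $y=\cR[\cos]$ satisfies $y\neq\Pi y$. Otherwise every neuron would map the range of $\Pi$ into itself, contrary to Lemma \ref{odd}. Put $\alpha_0=\|\Pi y\|<1$, and let $h$ be the unit vector in the direction of $y-\Pi y$. A unimodular multiplier takes $y$ to $\check y$, and $\cR[\check y]=\cos$ by \eqref{rev}. Hence $\cos\sim y$. Using \eqref{e2} and a phase shift, we obtain
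\begin{align}\label{e3}
\cos\sim\big(\alpha_0\cos,\ (1-\alpha_0^2)^{1/2}h\big).
\end{align}

\noindent{\bf Step 2. A three-dimensional family of signals.}
For $0<r\leq1$ let $s_r=(r\cos,(1-r^2)^{1/2}h)$. Split the first component by \eqref{e1}, apply \eqref{e3} to one of the two parts, and merge the parallel components by \eqref{e1}. Varying the splitting gives $s_r\sim s_{r'}$ for every $r'\in(\alpha_0r,r]$. After finitely many such steps, $\cos\sim s_1\sim s_r$ for any $r\in(0,1]$.

Let $E=\operatorname{span}\{\cos,\sin,h\}$. By \eqref{e2} and Lemma \ref{mult}, we conclude that
\begin{align}\label{e4}
\cos\sim e\qquad\text{for every unit vector }e\in E\setminus\{\pm h\}.
\end{align}

\noindent{\bf Step 3. The rank obstruction.}
Choose six vectors $e_1,\dots,e_6$ as in \eqref{e4} such that the $e_j\otimes e_j$ span the symmetric operators on $E$. Let $\Pi_0$ be the orthogonal projection of $\R^6$ onto
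$$
E_0=\big\{(\langle e_j,e\rangle)_{j=1}^6:\ e\in E\big\}.
$$
Evaluation at a time $t$ is a linear functional on $E$. Hence $(e_j(t))_j\in E_0$, and $\Pi_0$ fixes the vector signal $(e_1,\dots,e_6)$. We claim that
$$
\rho:=\max\big\{|\Pi_0z|/\sqrt6:\ z\in\C^6,\ |z_j|\leq1\big\}<1.
$$
Otherwise there is $z\in E_0+iE_0$ with $|z_j|=1$ for all $j$. This gives $e,e'\in E$ with
$$
\langle e_j,e\rangle^2+\langle e_j,e'\rangle^2=\|e_j\|^2,\qquad j=1,\dots,6.
$$
Then $e\otimes e+e'\otimes e'$ is the identity on $E$, which is impossible because $\dim E=3$.

By \eqref{e4}, there are cascades $\mathcal D_j$ and $\cC_j$ of frozen gain at most one, with $\mathcal D_j[e_j]$ close to $\cos$ and $\cC_j[\cos]$ close to $e_j$. Consider the cascade
$$
s\longmapsto\frac16\sum_{j=1}^6\mathcal D_j\Big[\big(\Pi_0(\cC_1[s],\dots,\cC_6[s])\big)_j\Big].
$$
Its response to $\cos$ is as close to $\cos$ as we wish. In a frozen state with input $s$, the output of $\cC_j$ is $z_js$ with $|z_j|\leq1$. The total output then has modulus at most $\frac16\sum_j|(\Pi_0z)_j||s|\leq\rho|s|$.

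The number $\rho$ does not depend on the accuracy of the approximations. Composing $k$ such cascades, with $\rho^k\leq\delta$, finishes the proof.
\end{proof}

\section{Feedback loops and averaging}
\subsection{Closing a loop}
We now feed the output of a cascade back to the neurons that drive it.

\begin{lem}\label{loop}
Consider the network consisting of \eqref{cas}, with $p=q$, and
$$
\dot w=-Gs+y,\qquad s=\sigma(w).
$$
If the least eigenvalue $g_0$ of $\frac12(G+G^\top)$ exceeds $\|\cC\|_*$, then its weight matrix belongs to $\cS$.
\end{lem}
\begin{proof}
The weight matrix sends $(s,x)$ to $\big(Gs-y,\,(\beta_j(x_j-I_j))_j\big)$. Suppose that all the terms in \eqref{S} are nonpositive for a complex vector $(s,x)$. The last $\ell$ inequalities say that $(s,x)$ is a frozen state. The sum of the first $p$ inequalities gives
$$
0\geq\re\langle Gs-y,s\rangle\geq(g_0-\|\cC\|_*)|s|^2.
$$
Thus $s=0$. Since $|x_j|\leq|I_j|$, induction on $j$ gives $x=0$.
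\end{proof}

It is convenient to allow \emph{linear neurons}, whose activation is the identity. They can be removed afterwards as follows. Replace the identity by $\sigma(\delta\,\cdot)/\delta$, which converges to it in $C^1$ on compact sets as $\delta\to0$. Then multiply the corresponding variables by $\delta$. The result is a network \eqref{u} whose matrix is obtained from the original one by a positive diagonal similarity. By Lemma \ref{class}, this preserves membership in $\cS$.

We identify $\C^d$ with $\R^{2d}$ and use $2d$ linear neurons to form the oscillator
\begin{align}\label{osc}
\dot Z=iZ+\mu(y-gZ),\qquad Z\in\C^d,\quad\mu>0,\quad g\in\C.
\end{align}
Here $y\in\C^d$ is the output of a cascade $\cC$ with input $Z$. Multiplication by $i$ is antisymmetric on $\R^{2d}$. By Lemma \ref{loop}, the weight matrix therefore belongs to $\cS$ for every $\mu>0$, provided that
\begin{align}\label{gain}
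\re g>\|\cC\|_*.
\end{align}
The slow dynamics of \eqref{osc} is governed by the \emph{describing function}
$$
\widehat\cC(A)=\frac1{2\pi}\int_0^{2\pi}e^{-it}\,\cC[Ae^{i\cdot}](t)\,dt.
$$
It is $C^1$, and it satisfies $|\widehat\cC(A)|\leq C|A|$ and $\widehat\cC(e^{i\theta}A)=e^{i\theta}\widehat\cC(A)$.

\begin{lem}\label{K}
There are $r_0\in(0,1)$ and a cascade $\cK$ from $\C$ to $\C$ such that, with $\Gamma=\widehat\cK$ and $\kappa(r)=\re\Gamma(r)/r$,
$$
\|\cK\|_*<\tfrac14,\qquad\kappa(r_0)>\tfrac34,\qquad\kappa(1)<\tfrac14.
$$
\end{lem}
\begin{proof}
Take $\cR$ and $\alpha_0$ from the proof of Proposition \ref{wire}. Let $M$ be a multiplier with $M\cos=\Pi\cR[\cos]$, and put $F(s)=\Pi\cR[s]-Ms$. Then $F(\cos)=0$.

As $r\to0$ we have $\|\Pi\cR[r\cos]\|/r\to1>\alpha_0$. So $F(r_0\cos)\neq0$ for some $r_0\in(0,1)$. Composing with another multiplier, we get a map of finite cost $\rho_0$ that sends $r_0\cos$ to $\cos$ and $\cos$ to $0$.

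Choose $\cW$ as in Proposition \ref{wire}, with $\delta$ and $\delta\rho_0$ small. Then choose a cascade $\cC$ with $\|\cC\|_*\leq\rho_0$ that approximates this map sufficiently well at the two signals. Since $\cW[0]=0$, the cascade $\cK[Z]=2r_0\cW\big[\cC[\re Z]\big]$ has $\Gamma(r_0)$ close to $r_0$ and $\Gamma(1)$ close to $0$. Its frozen gain is at most $2\delta\rho_0$.
\end{proof}

\subsection{A stable oscillation}
A cycle is called exponentially stable if its nontrivial Floquet multipliers lie inside the unit circle.

\begin{prop}\label{clock}
There is $B_0\in\cS$ such that $\dot u=-B_0\sigma(u)$ has an exponentially stable cycle of period $2\pi$ on which $\sigma(u_1)\in H$ and $\Pi\sigma(u_1)\neq0$.
\end{prop}
\begin{proof}
By Sard's theorem, $\kappa$ has a regular value $g\in(\frac14,\frac34)$. Let $r_*$ be the first point of $(r_0,1)$ at which $\kappa=g$. Then $\kappa'(r_*)<0$. We use \eqref{osc} with $d=1$ and $\cC=\cK$, so that \eqref{gain} holds. With $Z=re^{i\varphi}$,
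$$
\dot r=\mu\big(\re(e^{-i\varphi}y)-gr\big),\qquad\dot\varphi=1+\mu\im(e^{-i\varphi}y)/r.
$$
For small $\mu$ we may take $\varphi$ as the time variable. The return map to $\varphi=0$ then has the form
$$
(r,v)\longmapsto\big(r+\mu F_\mu(r,v),\ G_\mu(r,v)\big),
$$
where $F_\mu$, $G_\mu$ and their derivatives in $(r,v)$ are continuous in $(\mu,r,v)$, also at $\mu=0$.

Let $V(r)$ be the value at time zero of the periodic state of $\cK$ with input $re^{it}$. Then $G_0(r,V(r))=V(r)$, the matrix $\partial_vG_0$ has its spectrum in $(0,1)$ there, and
$$
\bar F(r):=F_0(r,V(r))=2\pi r(\kappa(r)-g).
$$
Since $\bar F(r_*)=0$ and $\bar F'(r_*)<0$, the point $(r_*,V(r_*))$ is a nondegenerate solution of $F_0=0$, $G_0=v$. It continues to a fixed point of the return map for small $\mu>0$.

All multipliers but one are close to the spectrum of $\partial_vG_0$. The remaining multiplier $\lambda$ tends to $1$ and satisfies
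$$
\lambda-1=\mu\big(\partial_rF_\mu+\partial_vF_\mu(\lambda-\partial_vG_\mu)^{-1}\partial_rG_\mu\big)=\mu\big(\bar F'(r_*)+o(1)\big).
$$
So the cycle is exponentially stable. Over one period, $\re Z$ is close to $r_*\cos t$ and has a nonzero first harmonic.

Fix $\mu$ and remove the two linear neurons. Both properties persist. Finally, multiply the matrix by a positive number so that the period becomes $2\pi$. The mean of $\sigma(u)$ vanishes because $B_0$ is invertible.
\end{proof}

\subsection{Periodically forced networks}
We next give the cascade in \eqref{osc} two further inputs $Z',Z''\in\C$, which are prescribed functions of time. They act as an additive forcing and do not enter the weight matrix. In \eqref{gain} we may therefore use the frozen gain computed with $Z'=Z''=0$, and $\|\cC\|_*$ has this meaning in the present subsection.

\begin{lem}\label{dense}
Let $X:\C^d\times\C\to\C^d$ be $C^1$ in the real sense. On any compact set, $X$ can be approximated arbitrarily well in $C^1$ by maps
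$$
(A,\omega)\longmapsto\widehat\cC(A,\omega,1)-gA\qquad\text{with}\quad\re g>\|\cC\|_*.
$$
\end{lem}
\begin{proof}
We first ignore the constraint. Let $\mathcal V$ be the closure, for $C^1$ convergence on compact sets, of the complex span of the functions
$$
z\mapsto\Gamma(p\cdot z+b),\qquad z,p\in\C^{d+1},\quad b\in\C.
$$
It contains the same functions with $\Gamma$ replaced by a mollification $\Gamma_\phi$. Differentiating in $p$ and $\bar p$ at $p=0$ shows that $\mathcal V$ contains
$$
z^\nu\bar z^{\nu'}\,\big(\partial^{|\nu|}\bar\partial^{|\nu'|}\Gamma_\phi\big)(b)
$$
for all multi-indices $\nu,\nu'$.

Suppose that $\partial^j\bar\partial^k\Gamma=0$ as a distribution, for some $j,k$. Then the Fourier transform of $\Gamma$ is supported at the origin, so $\Gamma$ is a polynomial. Linear growth and rotation equivariance force $\Gamma(A)=cA$. This is impossible, since $\kappa$ is not constant. Hence $\mathcal V$ contains all polynomials in $z,\bar z$, and therefore all $C^1$ functions. It follows that a cascade
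$$
\cC_0[Z,Z',Z'']=\sum_jq_j\,\cK\big[p_j\cdot(Z,Z')+b_jZ''\big],\qquad q_j\in\C^d,
$$
has $\widehat\cC_0(A,\omega,1)$ as close to $X$ as we wish. We fix $\cC_0$.

The gain $\|\cC_0\|_*$ may be large, so we need a large damping $g$. We cancel its effect by an amplifier that has a smaller frozen gain. By equivariance, for $r>0$,
$$
\partial\Gamma(ir)=\partial\Gamma(r),\qquad\bar\partial\Gamma(ir)=-\bar\partial\Gamma(r),\qquad\re\partial\Gamma(r)=\frac{(r^2\kappa)'}{2r}.
$$
Cauchy's mean value theorem gives $r_1\in(0,r_0)$ such that $\gamma=\partial\Gamma(r_1)$ has $\re\gamma=\kappa(r_0)>\frac34$. Define a cascade $\mathcal A_\delta$ whose $j$th output is
$$
\frac1{2\delta}\sum_{b\in\{r_1,ir_1\}}\big(\cK[bZ''+\delta Z_j]-\cK[bZ'']\big),\qquad j=1,\dots,d.
$$
Then $\|\mathcal A_\delta\|_*\leq\frac14$ for every $\delta>0$. As $\delta\to0$, the function $\widehat{\mathcal A}_\delta(A,\omega,1)$ converges to $\gamma A$ in $C^1$ on compact sets.

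Take $\Lambda>2\|\cC_0\|_*$, and put $g=\Lambda\gamma$ and $\cC=\cC_0+\Lambda\mathcal A_\delta$. Then $\|\cC\|_*<\frac34\Lambda<\re g$. For small $\delta$, the map $\widehat\cC-gA$ is close to $\widehat\cC_0$.
\end{proof}

We need averaging with convergence of first derivatives. We include the proof because our maps are only $C^1$.

\begin{lem}\label{avg}
Consider the recursion
$$
A_{j+1}=A_j+\mu F_\mu(A_j,v_j),\qquad v_{j+1}=G_\mu(A_j,v_j),\qquad\mu=1/N,
$$
where $F_\mu\to F_0$ and $G_\mu\to G_0$ in $C^1$ on compact sets. Let $V\in C^1$ satisfy $G_0(A,V(A))=V(A)$. Suppose that the flow $\phi^t$ of $\bar F(A)=F_0(A,V(A))$ is defined on a compact set $K$ for $0\leq t\leq1$, and that $\|\partial_vG_0(A,V(A))\|<1$ along these trajectories.

Then there is $r>0$ such that, as $N\to\infty$,
$$
A_N\to\phi^1(A_0),\qquad v_N-V(A_N)\to0,
$$
together with their first derivatives in $(A_0,v_0)$, uniformly for $A_0\in K$ and $|v_0-V(A_0)|\leq r$.
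\end{lem}
\begin{proof}
Choose a compact neighborhood $K'$ of the trajectories, $q<1$ and $r>0$, such that $\|\partial_vG_0\|\leq q$ when $A\in K'$ and $|v-V(A)|\leq r$. The symbol $\theta_j$ will denote quantities that are uniformly bounded and tend to zero uniformly as $j\to\infty$ with $j\leq N$. For any such quantity, $\mu\sum_{j<N}|\theta_j|\to0$.

Put $e_j=|v_j-V(A_j)|$. As long as $A_j\in K'$ and $e_j\leq r$, we have $e_{j+1}\leq qe_j+o(1)$. For large $N$ the bound $e_j\leq r$ thus persists, and $e_j\leq q^jr+o(1)$. Therefore
$$
A_{j+1}=A_j+\mu\big(\bar F(A_j)+\theta_j\big).
$$
The discrete Gronwall inequality gives $A_j-\phi^{j\mu}(A_0)\to0$ uniformly. In particular $A_j$ stays in $K'$ for $j\leq N$.

Let $(A_j',v_j')$ be the derivative along a unit vector of initial data, and put $w_j=v_j'-DV(A_j)A_j'$. On the graph of $V$ we have $\partial_AG_0+\partial_vG_0\,DV=DV$. Uniform continuity of the first derivatives then gives
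\begin{align*}
A_{j+1}'&=A_j'+\mu\big((D\bar F(A_j)+\theta_j)A_j'+O(|w_j|)\big),\\
|w_{j+1}|&\leq(q+o(1))|w_j|+\theta_j|A_j'|.
\end{align*}
The second line implies $|w_j|\leq C(1+\max_{i\leq j}|A_i'|)$. The first line and Gronwall's inequality then show that $A_j'$ is bounded. Using the second line again, we get $w_j=\theta_j$. The first line is now Euler's scheme for the variational equation of $\bar F$, with errors whose sum tends to zero. Hence $A_N'\to D\phi^1(A_0)A_0'$ and $w_N\to0$.
\end{proof}

For odd $\sigma$, a cascade driven by a sinusoid produces no even harmonics. This is why we restrict the forcing in the next statement.

\begin{prop}\label{proc}
Let $\Phi$ and $\varepsilon$ be as in Theorem \ref{main}. There are $B_1\in\cS$, a vector trigonometric polynomial $c(t)$ with only odd frequencies, and $C^1$ coordinates $(\xi,\eta)\in\R^m\times\R^k$ on the state space of
\begin{align}\label{forced}
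\dot u=-B_1\sigma(u)+c(t),
\end{align}
in which the solution map from $t=0$ to $t=2\pi$ is within $\varepsilon$ of $(\Phi(\xi),0)$ in $C^1(\BB^m\times\BB^k)$.
\end{prop}
\begin{proof}
{\bf Step 1. A model equation.}
Let $d=m+1$. Choose $\widetilde\Phi\in C^1(\R^d;\R^d)$ with
$$
\widetilde\Phi(\xi,\vartheta)=(\xi,3)\ \text{ for }\vartheta\leq1,\qquad
\widetilde\Phi(\xi,\vartheta)=(\Phi(\xi),0)\ \text{ for }\vartheta\geq2.
$$
Then $\widetilde\Phi\circ\widetilde\Phi=(\Phi(\xi),0)$ for $\vartheta\leq1$. Let $\chi_1,\chi_2,\chi_3\geq0$ be smooth functions of integral one, supported in three successive disjoint subintervals of $(0,\pi)$. Extend them with period $\pi$. For $A=p+iq\in\C^d$ consider
\begin{align}\label{model}
\frac{dp}{d\theta}=\Lambda\chi_2(\theta)(q-p),\qquad
\frac{dq}{d\theta}=\Lambda\chi_1(\theta)\big(\widetilde\Phi(p)-q\big)-\Lambda\chi_3(\theta)q.
\end{align}
The three stages move $q$ towards $\widetilde\Phi(p)$, then $p$ towards $q$, and then $q$ towards $0$. Each multiplies the remaining difference by $e^{-\Lambda}$. As $\Lambda\to\infty$, the time-$\pi$ map thus converges to $(\widetilde\Phi(p),0)$ in $C^1$ on compact sets.

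Write $p=(\xi,\vartheta)$, and let $K=\{|\xi|,|\vartheta|,|q|\leq1\}$. Fix $\Lambda$ so large that the time-$2\pi$ map is within $\varepsilon/4$ of $(\Phi(\xi),0,0)$ in $C^1(K)$.

Equation \eqref{model} has the form $dA/d\theta=X(A,e^{2i\theta})$ with $X\in C^1$. We apply Lemma \ref{dense} on a compact neighborhood of the trajectories that start in $K$. This gives $\cC$ and $g$, satisfying \eqref{gain}, such that the time-$2\pi$ map of
\begin{align}\label{slow}
\frac{dA}{d\theta}=\widehat\cC(A,e^{2i\theta},1)-gA
\end{align}
is within $\varepsilon/2$ of $(\Phi(\xi),0,0)$ in $C^1(K)$.

\smallskip
\noindent{\bf Step 2. Averaging.}
Use \eqref{osc} with this $\cC$ and $g$, with $\mu=1/N$ for an odd integer $N$, and with
$$
Z'=e^{i(1+2\mu)t},\qquad Z''=e^{it}.
$$
Put $A=e^{-it}Z$ and $\omega=e^{2i\mu t}$. The cascade has input $e^{it}(A,\omega,1)$, and
$$
\dot A=\mu(e^{-it}y-gA),\qquad\dot\omega=2i\mu\omega.
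$$
This system for $(A,\omega,v)$ is $2\pi$-periodic in $t$. Its period map has the form in Lemma \ref{avg}, with slow variable $(A,\omega)$. The function $V(A,\omega)$ is the value at time zero of the periodic state of $\cC$, and
$$
\bar F(A,\omega)=2\pi\big(\widehat\cC(A,\omega,1)-gA,\ 2i\omega\big).
$$
On $\omega=1$, the time-one map of $\bar F$ is the time-$2\pi$ map of \eqref{slow}.

Along the relevant trajectories, the matrices $\partial_vG_0$ form a compact family of lower triangular matrices with diagonal entries in $(0,1)$. They have norm less than one after conjugation by $\Delta=\diag(1,\delta,\delta^2,\dots)$ with $\delta$ small. So Lemma \ref{avg} applies with the norm $|\Delta v|$. We take the coordinates $\xi$ and
$$
\eta=\big(\vartheta,\ q,\ r^{-1}\Delta(v-V(A,1))\big).
$$
At $t=0$ and at $t=2\pi N$ we have $Z=A$ and $\omega=1$. For large $N$, the solution map between these times is therefore within $3\varepsilon/4$ of $(\Phi(\xi),0)$ in $C^1(\BB^m\times\BB^k)$.

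Fix $N$ and take $t/N$ as the new time. This multiplies the weight matrix by $N$, and the forcing acquires the odd frequencies $N$ and $N+2$. Finally, remove the linear neurons and rescale the coordinates accordingly. This changes the solution map by an arbitrarily small amount in $C^1$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
We may assume that $\varepsilon<1-\max_{\BB^m}|\Phi|$. Take $B_1$ and $c$ from Proposition \ref{proc}, with $\varepsilon/3$ in place of $\varepsilon$. The substitution $u-\int_0^tc$ shows that the solution map of \eqref{forced} on $\BB^m\times\BB^k$ depends continuously, in the $C^1$ norm, on the forcing in $L^2(\T)$.

Take $B_0$ and its cycle from Proposition \ref{clock}, and let $s_0=\sigma(u_1)$ along this cycle. Since $\Pi s_0\neq0$, a multiplier sends $s_0$ to $\cos$. By Lemmas \ref{mult} and \ref{odd}, there is a cascade $\mathcal G$ whose response $\mathcal G[s_0]$ is as close to $c$ as we wish. We choose it so that the solution map with forcing $\mathcal G[s_0]$ is within $2\varepsilon/3$ of $(\Phi(\xi),0)$ in $C^1$.

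Now connect the three networks. The activation of the first neuron of $B_0$ is the input of $\mathcal G$, and the output of $\mathcal G$ replaces $c$ in \eqref{forced}. The result is an autonomous network \eqref{u} with
$$
B=\begin{pmatrix}B_0&0&0\\ *&B_{\mathcal G}&0\\ *&*&B_1\end{pmatrix}.
$$
The block $B_{\mathcal G}$ is lower triangular with positive diagonal. Thus $B\in\cS$ by Lemma \ref{class}.

We call the first two blocks the \emph{driver}. The driver is autonomous and has a cycle of minimal period $2\pi$. This cycle is exponentially stable, since its monodromy matrix is block triangular. Choose a transversal hyperplane through the point of the cycle at $t=0$, with a Euclidean norm in which the linearized return map is a strict contraction. Let $\Sigma_0$ be the closed ball of small radius $\delta$ about that point, parametrized affinely by $\zeta\in\BB^{k'}$. Its first return map satisfies $R_0(0)=0$ and $\max\|DR_0\|<1$.

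Let $\Sigma$ be the product of $\Sigma_0$ with the set $\BB^m\times\BB^k$ in the coordinates of the third block. The return time depends only on $\zeta$. Let $\Psi$ be the state of the third block at that time. As $\delta\to0$, the map $\Psi$ converges in $C^1$ to the solution map with forcing $\mathcal G[s_0]$, since the derivative in $\zeta$ carries a factor $\delta$. Hence $\|\Psi-(\Phi(\xi),0)\|_{C^1}<\varepsilon$ for small $\delta$. By our assumption on $\varepsilon$, all points of $\Sigma$ return to its interior. The change of variables $f=B^{-1}(a-u)$ completes the proof. \qed

\section{Large time behavior}
\subsection{Cycles, chaos and exploding gradients}
\begin{proof}[Proof of Corollary \ref{cor}]
(a) Take $m=1$, and let $\Phi$ be constant and equal to $\xi_j$ near each of $p$ distinct points $\xi_j\in(-1,1)$. For small $\varepsilon$, the map $\Psi(\cdot,\cdot,0)$ is a contraction of each of $p$ disjoint closed convex sets into itself. This gives $p$ fixed points of $R$. They are exponentially stable, because $DR$ is block triangular. They lie on distinct cycles, because $R$ is the first return map.

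(b) Take $m=2$ and identify $\R^2$ with $\C$. Let $|\Phi|\leq\frac12$, with $\Phi(\xi)=\frac12(\xi/|\xi|)^3$ for $|\xi|\geq\frac18$. Put
$$
\mathcal Q=\{\tfrac14\leq|\xi|\leq\tfrac34\}\times\BB^k,\qquad\theta=\arg\xi,\qquad\varrho=(|\xi|-\tfrac12,\eta).
$$
On $\mathcal Q$ the model map $(\Phi(\xi),0)$ is $(\theta,\varrho)\mapsto(3\theta,0)$. Choose $\varepsilon$ so small that every embedding within $3\varepsilon$ of it in $C^1$ has the following properties. It maps $\mathcal Q$ into its interior. Its derivative strictly preserves the cone $|\varrho'|\leq|\theta'|$ and at least doubles $|\theta'|$ there. The inverse derivative strictly preserves and expands the complementary cone.

The attracting set $\Omega=\bigcap_{j\geq0}R^j(\mathcal Q\times\BB^{k'})$ lies in $\zeta=0$. It is hyperbolic for $\Psi(\cdot,\cdot,0)$ by the cone criterion \cite{KH95}. It is also hyperbolic for $R$, since the remaining diagonal block $DR_0(0)$ is a contraction.

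The limit of $3^{-j}\theta\circ R^j$, computed with a lift, defines a continuous semiconjugacy from $R$ on $\mathcal Q\times\BB^{k'}$ to the tripling map of the circle. It has degree one in $\theta$, so it is onto. It therefore maps each set $R^j(\mathcal Q\times\BB^{k'})$ onto the circle, and by compactness it maps $\Omega$ onto the circle. Hence $R|_\Omega$ has entropy at least $\log3$. The union of the orbits through $\Omega$ is the required set.

For the gradient estimate, let $O$ be the open set of driver states obtained by flowing the interior of $\Sigma_0$ for times $|t|<t_0$. From each point of $\overline O$ the driver reaches the compact set $R_0(\Sigma_0)\subset O$ after one revolution. If $t_0$ is small, the corresponding map of the third block is within $2\varepsilon$ of the model in $C^1$.

Thus a solution that starts in $O\times\operatorname{int}\mathcal Q$ comes back to this set after each revolution. A variation of the third block that lies in the cone stays there, and its $\theta$-component at least doubles each time. The revolution times are bounded and the solutions stay in a compact set. The estimate follows.

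(c) In the variable $u$, the network \eqref{res} is Euler's scheme for \eqref{u}, and it has the same triangular structure. On compact sets and bounded time intervals, it converges to the flow together with its first derivatives. For small $\tau$, a discrete driver orbit that starts in $\overline O$ is therefore in $O$ at the layer nearest to the exact revolution time. The corresponding map of the third block is within $3\varepsilon$ of the model, so the argument in (b) applies again.

Finally, let $\lambda$ be an eigenvalue of $\diag(\sigma'(u_j))B$. Lemma \ref{class} gives
$$
|1-\tau\lambda|^2\leq1-\tau|\lambda|(2\delta-\tau|\lambda|)<1
$$
as soon as $\tau\|B\|\sup\sigma'<2\delta$.
\end{proof}

\begin{rem}
The cycles in (a) and the hyperbolic set in (b) persist under $C^1$-small perturbations of the vector field. Since $\cS$ is open, they occur for open sets of D-stable weight matrices.
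\end{rem}

\begin{rem}
Take $\sigma(s)=e^s-1$ and $p_j=e^{u_j}$. Then \eqref{u} becomes the Lotka--Volterra system
$$
\dot p_j=p_j\sum_kB_{jk}(1-p_k).
$$
Theorem \ref{main} and parts (a) and (b) of Corollary \ref{cor} therefore hold for Lotka--Volterra systems with a D-stable matrix and a positive equilibrium. The dynamics takes place in a compact subset of the open positive orthant.
\end{rem}

\begin{rem}
For small $\gamma>0$, the cycles and the hyperbolic set persist in the Hopfield network $\dot u=-\gamma u-B\sigma(u)$. All eigenvalues of its Jacobian have real part less than $-\gamma$ at every state, so a uniform spectral gap does not restore convergence. Moreover, $-(B+D_1)D_2$ is Hurwitz for all positive diagonal $D_1,D_2$. This is the condition that was conjectured in \cite{KB95} to characterize absolute stability. It fails to imply convergence for every activation that satisfies Assumption 1.
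\end{rem}

\subsection{The leaky ReLU activation}
For the leaky ReLU, Liu and Markowich \cite[\S3.4]{LM20} obtain at most linear growth when $B+B^\top\geq0$. We show that there is no such bound in $\cS$. Small signals no longer see a linear neuron, so the filters and the oscillator have to be built differently.

\begin{proof}[Proof of Theorem \ref{leaky}]
Existence, uniqueness and \eqref{iso} in Lemma \ref{neuron} follow as before, with difference quotients in place of $\sigma'$. The difference $w=v-\tilde v$ of two periodic states solves $\dot w=\beta(I-\tilde I-d(t)w)$ with $\alpha\leq d\leq1$. Hence responses are continuous on $H$. Multiplying by $\operatorname{sign}w$ shows that the response $\mathcal N_\beta[I]=\sigma(v)$ of one neuron is nonexpansive in $L^1(\T)$.

\smallskip
\noindent{\bf Step 1. The shift has cost at most one.}
Let $s\neq0$ be a trigonometric polynomial in $H$, and let $v$ be the periodic state with input $s$. Then $p=\dot v$ solves $\dot p=\beta(\dot s-d(t)p)$ almost everywhere, with $\alpha\leq d\leq1$. So $|\dot v|\leq\max|\dot s|/\alpha$, and $\sigma(v)\to s$ uniformly as $\beta\to\infty$.

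Near a time at which $s\neq0$, the coefficient $d$ equals the constant $\sigma'(s)$ for large $\beta$. Thus $\dot v\to\dot s/\sigma'(s)$ boundedly almost everywhere. Put $c=\frac12(1+1/\alpha)$. Since $\mathcal N_\beta[s]=s-\dot v/\beta$, we obtain
$$
\mathcal T_\beta[s]:=\tfrac12\big(\mathcal N_\beta[s]-\mathcal N_\beta[-s]\big)=s(\cdot-c/\beta)+o(1/\beta)\qquad\text{in }L^1.
$$
The cascade $\mathcal T_\beta$ has frozen gain at most one, commutes with shifts, and is nonexpansive in $L^1$. Therefore the $k$-fold iterate of $\mathcal T_{ck}$, applied to $s$, converges in $L^1$ to $s(\cdot-1)$. By density this holds for all $s\in H$. By \eqref{iso}, the $H$-norms of these iterates do not exceed that of the limit. So the convergence holds in $H$.

\smallskip
\noindent{\bf Step 2. Lemma \ref{mult} and Proposition \ref{wire} remain true.}
We use the lossless factorization from filter theory \cite{Va93}. Let $p$ be a real polynomial with $|p|\leq1$ on the unit circle. By the Fej\'er--Riesz theorem, it is the first component of a polynomial $P$ with coefficients in $\R^2$ and $|P|=1$ on the circle.

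If $\deg P\geq1$, its constant and leading coefficients are orthogonal. Hence $P=U\diag(1,z)P_1$ with $U$ orthogonal and $\deg P_1<\deg P$. By induction and Step 1, the multiplier $(p(e^{-ik}))_k$ has cost at most one.

The points $e^{\pm ik}$, $k\geq1$, are distinct. By Rudin's theorem \cite{Ru56}, values of modulus at most one at finitely many points of the circle can be interpolated by a function of norm at most one in the disc algebra. Prescribing conjugate values at conjugate points, we may take its Taylor coefficients real. Its Fej\'er means show that every multiplier bounded by one is a pointwise limit of the multipliers above. This proves Lemma \ref{mult}.

The function $\sigma^{-1}(\cos)$ has higher harmonics. By Step 1, so does $\cR_{\beta,1}[\cos]=\cos-2\dot v/\beta$ for large $\beta$. With this reflector, the proof of Proposition \ref{wire} applies unchanged.

\smallskip
\noindent{\bf Step 3. An unstable loop.}
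The planar system $\dot w=\nu(-\sigma(w_2),\sigma(w_1))$ conserves $w\cdot\sigma(w)$. By homogeneity its nonzero solutions have a common period, and we choose $\nu>0$ so that this period is $2\pi$. Let $W$ be a solution with $W\cdot\sigma(W)=1$, and put $s_0=\sigma(W_1)\in H$.

The signal $s_0$ changes sign exactly twice per period. It thus has the same sign as a function $c_0+\cos(t-t_0)$, and so $\Pi s_0\neq0$. After a shift of time, $\Pi s_0$ is a positive multiple of $\cos$. By Step 2, for each $\Lambda>0$ there are cascades with $\|\cC\|_*<1$ whose response to $s_0$ is arbitrarily close to $\Lambda\cos$. We fix one with
$$
J_0:=\int_0^{2\pi}\big(s_0\,\cC[s_0]-|\sigma(W)|^2\big)\,dt>0.
$$
Let $\cC$ have input $\sigma(w_1)$ and output $y$, and consider
$$
\dot w=\nu(-\sigma(w_2),\sigma(w_1))+\mu\big((y,0)-\sigma(w)\big).
$$
By Lemma \ref{loop}, the weight matrix of this network belongs to $\cS$.

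Write $w=rW(\varphi)$, $v=r\tilde v$ and $y=r\tilde y$. While $\tilde v$ is bounded, homogeneity gives
$$
\dot\varphi=1+O(\mu),\qquad\dot r/r=\mu\big(s_0(\varphi)\tilde y-|\sigma(W(\varphi))|^2\big).
$$
As a function of $\varphi$, the state $\tilde v$ solves the cascade equations with input $s_0$, up to an error $O(\mu)$. Its difference from the periodic state thus solves a triangular linear system with bounded coefficients and a source $O(\mu)$. The diagonal coefficients are at most $-\alpha\beta_j$. If this difference is initially less than $\delta$, it stays $O(\delta+\mu)$ for all times.

In each revolution, $\log r$ therefore increases by $\mu(J_0+O(\delta+\mu))$. For small $\delta$ and $\mu$, this proves exponential growth of $u$ on an open cone of initial data. The same growth follows for $f=B^{-1}(a-u)$.
\end{proof}

\end{document}
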